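# The Exact Cost of Tracking the Optimal Allocation for Selection with Complexity Preference

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal computing budget allocation rule of Yan, Zhou and Chen for selecting the m simplest good enough designs gives no budget to designs that are too complex to be selected. We determine how fast the probability of false selection can decay for a consistent procedure whose sampling proportions converge to this rule. We assume independent normal outputs, known variances, and no mean exactly at the threshold. The answer is an explicit exponent Γ that depends on all the designs, including those that the rule ignores. One procedure, which equalizes sums of squared batch means, attains Γ on every instance and has a finite-budget error bound. No procedure in the class exceeds Γ outside an explicit exceptional set, and on that set any gain forces a loss at another instance. The exponent can be an arbitrarily small fraction of both the rule's nominal rate and the rate of equal allocation. The limits imposed by the ignored designs also apply to selecting the best m simplest designs.**

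***Note to Practitioners*—A preference for simple designs suggests that complex candidates cost nothing to keep on the list. When the allocation is learned from simulation output, they do have a cost. A few misleading replications of a simple design can divert the budget to complex designs, and the mistake is not revisited while those remain unresolved. We quantify this effect for large budgets and give a simple sampling index that handles it as well as the rule permits. Protection against it requires setting part of the budget aside, for instance by dividing that part among the complexity levels.**

***Index Terms*—optimal computing budget allocation, ranking and selection, complexity, large deviations, lower bounds.**

## I. Introduction

An engineer who needs a few inventory policies that meet a cost target will usually take the simplest ones that do. Once enough simple policies have qualified, the performance of the more elaborate ones has no bearing on the decision. It is natural to expect that it has no bearing on the simulation effort either.

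Yan, Zhou and Chen [1], building on Jia [2], studied this problem by optimal computing budget allocation (OCBA) [3]. Their rule for m simplest good enough designs, OCBA-mSG, considers the complexity levels up to the first at which m feasible designs have appeared. Each design in these levels gets a share proportional to its variance divided by its squared distance from the threshold. The others get nothing. The rule depends on the unknown means, so a procedure can only *track* it, that is, converge to it as the data accumulate. We ask how small the error probability of such a procedure can be.

Error exponents of static allocations are well understood [4], [5], but they do not carry over to sequential procedures. For selecting the best design, Wu and Zhou [6] showed that sequential OCBA with a fixed initial sample size has only polynomially small error. The closest work to ours is that of Li and Wan [7], whose definition of tracking we adopt. Also for selecting the best design, they characterize when tracking forces the exponent to be zero. We determine its value in a problem where it is positive.

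Our lower bounds use change of measure, as do [7]–[10]. That method shows that the static optimum cannot be attained on all instances of several identification problems [10]–[12]. Matching such bounds is harder, because an adaptive procedure cannot recover replications spent under earlier, wrong estimates; see [9], [13]. For feasibility determination without a complexity preference, the APT algorithm of Locatelli, Gutzeit and Carpentier [14] attains the static exponent up to a constant factor.

In this paper we match the bounds exactly, for normal outputs with known variances and means different from the threshold. We give an explicit exponent Γ and a tracking procedure whose exponent equals Γ on every instance. No tracking procedure is at least as good everywhere and better somewhere. The formula shows that, with a complexity preference, no constant fraction of the static exponent survives. To our knowledge, neither this exact characterization nor the sampling index that attains it has appeared before.

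Section II states the problem. Section III presents the results and the procedure, Section IV evaluates them on examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Statement

### A. Selecting m Simplest Good Enough Designs

There are $K$ designs, partitioned into known nonempty complexity sets $C_0,\dots,C_n$, and $1\le m\le K$. Write $D_\ell=C_0\cup\dots\cup C_\ell$ and $D_{-1}=\varnothing$. Replications are independent, and those of design $i$ are $N(J_i,\sigma_i^2)$ with $\sigma_i$ known. Given the threshold $J_0$, we standardize them to be $N(x_i,1)$, where

$$x_i=(J_i-J_0)/\sigma_i .$$

An *instance* is a vector $x$ with no zero coordinate. Design $i$ is *feasible*, or good enough, if $x_i<0$.

Let $f_\ell$ be the number of feasible designs in $D_\ell$. Let $r=r(x)$ be the first $\ell$ with $f_\ell\ge m$, or $n$ if there is none. The designs in $R(x)=D_r$ are *relevant*. The *answer* $a(x)$ consists of $R(x)$ and the feasibility labels of its members. Returning $a(x)$ is the correct selection event $CS_m$ of [1].

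If $x$ and $y$ have the same signs on the smaller of $R(x)$ and $R(y)$, then $r(x)=r(y)$. Hence

$$a(x)\ne a(y)\iff x_iy_i<0\ \text{ for some } i\in R(x)\cap R(y). \tag{1}$$

The allocation rule of [1, Theorem 1], evaluated at the true means, is

$$w_i(x)=\frac{x_i^{-2}}{H(x)}\,\mathbf 1\{i\in R(x)\},\qquad H(x)=\sum_{i\in R(x)}x_i^{-2}. \tag{2}$$

Under this allocation each relevant design is mislabelled with the *nominal* exponent $\Gamma_{\rm nom}(x)=1/(2H(x))$. Equal allocation has exponent $\Gamma_{\rm EA}(x)=\min_{i\in R(x)}x_i^2/(2K)$.

A *procedure* spends $T$ replications adaptively, $N_i$ of them on design $i$, and returns an answer. It may be randomized and may depend on $T$. Let $\mathrm{PFS}_T(x)$ be its probability of a wrong answer, and define

$$\underline e(x)=\liminf_{T\to\infty}\frac{-\log \mathrm{PFS}_T(x)}{T},\qquad \overline e(x)=\limsup_{T\to\infty}\frac{-\log \mathrm{PFS}_T(x)}{T}.$$

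The procedure is *consistent* if $\mathrm{PFS}_T(x)\to0$ for every instance. It is a *tracking procedure* if, in addition, $N_i/T\to w_i(x)$ in probability for every instance and every $i$. We write $o_P(T)$ for a term that tends to zero in probability after division by $T$.

### B. Selecting the Best m Simplest Good Enough Designs

A set is *valid* if it consists of $m$ feasible designs, none of them more complex than a feasible design left out. If fewer than $m$ designs are feasible, the valid set contains exactly those designs. Returning a valid set is the weakest natural requirement, and $a(x)$ determines all valid sets.

The second problem of [1] asks for the valid set that breaks ties in complexity by performance. Its rule, OCBA-bSG [1, Theorem 3], modifies (2) for some feasible designs in $C_r$. For these, the distance to $J_0$ is replaced by the distance to a separating constant, which is no larger. Whatever separating constant is used, a procedure that converges to that rule therefore satisfies

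$$N_ix_i^2\le N_kx_k^2+o_P(T)\quad\text{for all } i,k\in R(x)\text{ with } i \text{ infeasible}. \tag{3}$$

Tracking procedures also satisfy (3).

## III. Main Results

### A. Selecting m Simplest Good Enough Designs

Fix an instance $x$. For each level $\ell\ge r$, define a set $F_\ell$ of $j_\ell$ designs, breaking ties arbitrarily:

- For $\ell=r$, let $j_r=1$ and $F_r=\{g\}$, where $g$ maximizes $|x_i|$ over $D_r$.
- For $\ell>r$, let $j_\ell=f_{\ell-1}-m+1$, and let $F_\ell$ contain the $j_\ell$ feasible designs in $D_{\ell-1}$ with the largest $|x_i|$.

For $\ell>r$, the number $j_\ell$ counts the mistakes needed to make level $\ell$ look relevant. Put $G_\ell=D_\ell\setminus F_\ell$, and let $\lambda_\ell$ be the unique root in $(0,\min_{i\in G_\ell}x_i^2)$ of

$$\sum_{i\in G_\ell}\frac{\lambda}{x_i^2-\lambda}=j_\ell . \tag{4}$$

The set $G_\ell$ is empty only when $\ell=r$ and $D_r=\{g\}$. In that case put $\lambda_r=x_g^2$. These numbers do not depend on how ties are broken. Define

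$$\Gamma(x)=\frac12\min_{r\le\ell\le n}\lambda_\ell . \tag{5}$$

Call $x$ *exceptional* if all three of the following hold:

- $\lambda_r<\lambda_\ell$ for every $\ell>r$;
- $f_{r-1}=m-1$;
- $g$ is an infeasible design in $D_{r-1}$.

**Theorem 1.** *Every tracking procedure satisfies the following.*

*(a) For every instance $x$ and every $\ell>r(x)$, $\overline e(x)\le\lambda_\ell/2$.*

*(b) If $x$ is not exceptional, then $\overline e(x)\le\Gamma(x)$.*

*(c) If $x$ is exceptional, let $x'$ be obtained by changing the sign of $x_g$. Then $\Gamma(x')=\Gamma(x)$, and $\overline e(x)>\Gamma(x)$ implies $\underline e(x')<\Gamma(x')$.*

*In particular, if $\underline e\ge\Gamma$ on all instances, then $\underline e=\overline e=\Gamma$ on all instances.*

The next lemma gives the size of Γ.

**Lemma 2.** *Let*

$$H^\sharp=\max\Big\{\max_{1\le i\le K}x_i^{-2},\ \max_{\ell\ge r}\frac1{j_\ell}\sum_{i\in G_\ell}x_i^{-2}\Big\}.$$

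*Then*

$$\frac1{4H^\sharp}\le\Gamma\le\frac1{2H^\sharp}\qquad\text{and}\qquad \frac{\Gamma_{\rm nom}}2\le\frac{\lambda_r}2\le\Gamma_{\rm nom}.$$

**Remark 1.** The relevant designs alone cost at most a factor of two against the nominal rate. Any larger loss comes from designs to which (2) gives no budget. Such an instance is never exceptional, so the bound (b) applies to it. Note also that the first maximum in $H^\sharp$ runs over *all* designs. One borderline design limits the exponent, however complex it is.

**Remark 2.** Theorem 1 concerns the rule (2) and covers every consistent implementation that converges to it, including those that estimate the variances. The implementation in [1] also caps the budget of each design. A binding cap is a departure from (2), so we do not assert the theorem for that capped algorithm. Section III-D considers what departing from the rule can achieve.

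### B. Selecting the Best m Simplest Good Enough Designs

The limits imposed by the irrelevant designs hold under the weaker condition (3), and for the weakest notion of correctness.

**Theorem 3.** *Suppose that, on every instance with distinct means, a procedure satisfies (3) and returns a valid set with probability tending to one. Then for every instance $x$ and every $\ell>r(x)$,*

$$P_x(\text{the returned set is not valid})\ge\exp\{-(\lambda_\ell/2+o(1))T\}.$$

The same bound then holds for the probability of missing the best valid set.

### C. The Procedure OCBA-BM

The obvious way to track (2) is to simulate the apparently relevant design with the smallest value of $N_i\bar x_i^2$, where $\bar x_i$ is its standardized sample mean. This is the index of APT [14]. We replace it by a weighted sum of squared batch means (BM).

**OCBA-BM**

**Input:** the complexity sets, $m$, $J_0$ and the $\sigma_i$.

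**Initialize:** Set $N_i=S_i=Q_i=0$ for all $i$. In round $t$, one design $I_t$ receives a batch of $t$ replications. With $Y_t$ their standardized mean, update

$$N_{I_t}\leftarrow N_{I_t}+t,\qquad S_{I_t}\leftarrow S_{I_t}+tY_t,\qquad Q_{I_t}\leftarrow Q_{I_t}+tY_t^2 .$$

Run rounds $1,\dots,K$ with $I_t=t$.

**Loop:** after each round $t\ge K$, do

1. *Update.* Label design $i$ feasible if $S_i<0$ and infeasible otherwise. Let $\hat a_t$ and $\hat R_t$ be the answer and the relevant set given by these labels.
2. *Allocate.* Let $b_t=\min_{i\in\hat R_t}Q_i$, and let $I_{t+1}$ attain this minimum.
3. *Simulate.* Run round $t+1$ if the budget allows. Otherwise stop, and ignore any remaining replications.

**Output:** $\hat a_\tau$, where $\tau$ is a round at which $b_t$ was largest.

**Theorem 4.** *OCBA-BM is a tracking procedure. If it completes $\nu\ge K$ rounds, then for every instance,*

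$$\mathrm{PFS}_T(x)\le P\Big\{\chi^2_\nu\ge2\Gamma(x)\Big(\frac{\nu(\nu+1)}2-K\nu\Big)\Big\}, \tag{6}$$

*where $\chi^2_\nu$ is chi-squared with $\nu$ degrees of freedom. Moreover, on every instance,*

$$\lim_{T\to\infty}\frac{-\log\mathrm{PFS}_T(x)}{T}=\Gamma(x).$$

**Remark 3.** The index $Q_i$ equals $N_i\bar x_i^2$ plus the between-batch sum of squares. On a typical run the second term is negligible, so the limiting allocation is still (2). Unlike $N_i\bar x_i^2$, however, $Q_i$ never decreases. A design whose early output was misleading and is then corrected does not have to rebuild its index from zero.

**Remark 4.** The sampling decisions of OCBA-BM do not use $T$, although Theorem 1 also covers procedures that do. Finite-time analysis is proposed as future work in [1], and (6) provides it for a procedure with the same limiting rule.

### D. Departing from the Rule

Let $\ell_0$ be the first level with $|D_{\ell_0}|\ge m$. Then $r(x)$ has $L=n-\ell_0+1$ possible values. For $\alpha\in[0,1]$, consider the consistent procedures with $N_i\ge\alpha w_i(x)T-o_P(T)$ for all $x$ and $i$. Let $\rho(\alpha)$ be the supremum, over these procedures, of $\inf_x\underline e(x)/\Gamma_{\rm nom}(x)$.

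**Theorem 5.** *If $L\ge2$, then*

$$\frac{1-\alpha}{2L}\le\rho(\alpha)\le\frac{1-\alpha}{L-1}.$$

Up to a constant factor, the worst-case guarantee is thus the share of the budget withheld from the rule, divided by the number of levels. Reserving budget for exploration is also the remedy in [6], [7]. The upper bound uses single-coordinate alternatives in the manner of [10], [11].

## IV. Numerical Examples

The values below come from (4) and (5), not from simulation. They describe large budgets and do not contradict the good performance at moderate budgets reported in [1].

*1) Example 1 (One complex design is changed).* The first test problem of [1] has $K=20$, $m=5$, $J_i=i$, $\sigma_i=i/2$, $J_0=6.3$ and complexity $\lfloor\log_2i\rfloor$. Designs $1,\dots,7$ are relevant. We compare it with the problem in which $J_{20}$ is changed to $6.4$. Design 20 remains infeasible and irrelevant, and neither instance is exceptional.

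| Instance | $\Gamma_{\rm nom}$ | $\Gamma_{\rm EA}$ | $\Gamma$ |
|---|---|---|---|
| $J_{20}=20$ | $3.9\times10^{-3}$ | $2.5\times10^{-4}$ | $2.3\times10^{-3}$ |
| $J_{20}=6.4$ | $3.9\times10^{-3}$ | $2.5\times10^{-4}$ | $3.3\times10^{-5}$ |

The rule (2) is the same in both rows. In the first, OCBA-BM has about nine times the exponent of equal allocation. In the second, every tracking procedure has less than one seventh of it.

*2) Example 2 (No borderline design).* Let the complexities be distinct and $m<K$. Take $x_i=-1$ for the $m$ simplest designs and $x_i=1$ for the rest. Every $j_\ell$ equals one, and the smallest root solves $(K-1)\lambda/(1-\lambda)=1$. Thus

$$\Gamma_{\rm nom}=\frac1{2m},\qquad \Gamma=\Gamma_{\rm EA}=\frac1{2K}.$$

The nominal gain of $K/m$ from the complexity preference is lost entirely.

*3) Example 3 (Many random designs).* Let $x_1,x_2,\dots$ be independent draws from a density that is continuous and positive at zero. Use the first $K$ of them, with complexity $\lfloor\log_2i\rfloor$ and $m$ fixed. Almost surely, the relevant set stops changing as $K$ grows. Hence $\Gamma_{\rm nom}$ is eventually constant, and $\Gamma_{\rm EA}$ is of order $1/K$.

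The smallest $|x_i|$ among the irrelevant designs is $O_P(1/K)$. By Theorem 1(a), every tracking procedure has exponent $O_P(1/K^2)$. On typical large instances, tracking therefore loses a factor of order at least $K$ to equal allocation.

## V. Conclusion

For normal outputs with known variances, we found an error exponent for tracking the OCBA-mSG rule that one procedure attains on every instance and that no tracking procedure dominates. It depends on the designs that the rule ignores, and it can fall far below the exponent of equal allocation. We have not determined the largest exponent available at a single exceptional instance when losses elsewhere are accepted. For selecting the best m simplest designs we proved only a lower bound on the error, and a matching procedure remains to be found.

## VI. Appendix

When $x$ and $\lambda<x_i^2$ are fixed, write $\varphi_i=\lambda/(x_i^2-\lambda)$. Expanding the squares gives, for all real $y$,

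$$(y-x_i)^2-\lambda+\varphi_iy^2=(1+\varphi_i)\Big(y-x_i+\frac{\lambda}{x_i}\Big)^2\ge0. \tag{7}$$

The analysis of OCBA-BM uses this inequality, and the lower bounds use its equality case.

### A. Two Auxiliary Lemmas

The first is a standard change of measure. Let $i_s$ be the design chosen for the $s$th replication.

**Lemma 6.** *Let $\tilde P$ be the law of a run in which the $s$th replication is $N(y_{i_s}(s),1)$, where the numbers $y_i(s)$ are deterministic and uniformly bounded. Put $V=\sum_{s\le T}(y_{i_s}(s)-x_{i_s})^2$. If $\tilde P(\mathcal E_T\cap\{V\le vT\})$ is bounded away from zero along a sequence of budgets, then $P_x(\mathcal E_T)\ge\exp\{-(v/2+o(1))T\}$ along that sequence.*

*Proof.* We have $\log(d\tilde P/dP_x)=V/2+W$, where $W$ is a sum of $\tilde P$-martingale differences and has variance $O(T)$. So $\tilde P(W>T^{2/3})\to0$. The claim follows from

$$P_x(\mathcal E_T)\ge e^{-vT/2-T^{2/3}}\,\tilde P\big(\mathcal E_T,\ V\le vT,\ W\le T^{2/3}\big).\qquad\blacksquare$$

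**Lemma 7.** *Let $F$ and $G$ be disjoint nonempty sets of designs, and let $\lambda\in(0,\min_{k\in G}x_k^2)$ satisfy $\sum_{k\in G}\varphi_k=|F|$. For $M\ge1$ define*

$$y_i=\begin{cases}-M\,\mathrm{sign}(x_i),& i\in F,\\ x_i-\lambda/x_i,& i\in G,\\ x_i,&\text{otherwise.}\end{cases} \tag{8}$$

*The signs of $y$ and $x$ differ exactly on $F$. Suppose that, under $P_y$,*

$$N_iy_i^2\le N_ky_k^2+o_P(T)\qquad(i\in F,\ k\in G). \tag{9}$$

*Then $\sum_iN_i(y_i-x_i)^2\le(\lambda+c/M)T+o_P(T)$ under $P_y$, where $c$ depends only on $x$.*

*Proof.* The claim about signs holds because $\lambda<x_k^2$ on $G$. Let $q=\max_{i\in F}N_iy_i^2$ and $h_i=N_i[(y_i-x_i)^2-\lambda]$.

- For $k\in G$, (7) and (9) give $h_k=-\varphi_kN_ky_k^2\le-\varphi_kq+o_P(T)$.
- For $i\in F$, we have $h_i\le q(1+|x_i|/M)^2$.
- For every other design, $h_i\le0$.

Summing, and using $\sum_iN_i=T$ and $\sum_G\varphi_k=|F|$, we obtain

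$$\sum_iN_i(y_i-x_i)^2-\lambda T\le\frac qM\sum_{i\in F}\big(2|x_i|+x_i^2\big)+o_P(T).$$

Finally, for any $k\in G$, (9) and $|y_k|\le|x_k|$ give $q\le Tx_k^2+o_P(T)$. ∎

### B. Proof of Theorem 1

*Part (a).* Define $y$ by (8) with $F=F_\ell$, $G=G_\ell$ and $\lambda=\lambda_\ell$. Exactly $m-1$ designs in $D_{\ell-1}$ are feasible under $y$. Hence $R(y)\supseteq D_\ell$ and $a(y)\ne a(x)$.

Tracking gives $N_iy_i^2/T\to1/H(y)$ for every $i\in R(y)$, so (9) holds. By consistency, the procedure returns $a(y)$ with $P_y$-probability tending to one. Lemmas 6 and 7, applied to this event, give $\overline e(x)\le v/2$ for every $v>\lambda_\ell+c/M$. Let $M\to\infty$.

*Part (b).* If the minimum in (5) is attained at some $\ell>r$, use (a). Otherwise, since $x$ is not exceptional, $g$ is feasible, or $g\in C_r$, or $f_{r-1}\le m-2$. In each case, changing the sign of coordinate $g$ leaves fewer than $m$ feasible designs in $D_{r-1}$. Any $y$ with this sign pattern has $R(y)\supseteq D_r$, and $a(y)\ne a(x)$ by (1).

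If $G_r\neq\varnothing$, the argument of (a) applies with $\ell=r$. If $G_r=\varnothing$, change only coordinate $g$, to $y_g=-\varepsilon\,\mathrm{sign}(x_g)$. Then $V\le(|x_g|+\varepsilon)^2T$. Apply Lemma 6 and let $\varepsilon\to0$.

*Part (c).* Primes denote quantities computed at $x'$. We first show that $\Gamma(x')=\Gamma(x)$. Since $f_{r-1}=m-1$ and $f'_{r-1}=m$, we have $r'\le r-1$ and $g\in D_{r'}$.

For $r'\le\ell\le r$ we have $j'_\ell=1$, and we may take $F'_\ell=\{g\}$. So $\lambda'_\ell\ge\lambda_r$, with equality at $\ell=r$. For $\ell>r$ we have $j'_\ell=j_\ell+1$, and we may take $F'_\ell\supset F_\ell$. So $\lambda'_\ell\ge\lambda_\ell>\lambda_r$. Thus $\Gamma(x')=\Gamma(x)=\lambda/2$, where $\lambda=\lambda_r$.

Now apply (8) to $x'$ with $F=\{g\}$ and $G=G_r$, which contains $C_r$. The resulting $y$ has $y_g=M$ and the same signs as $x$. Hence $R(y)=D_r$, and (9) holds. Put

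$$\delta_i=(y_i-x'_i)^2,\qquad \kappa=\min_{k\in G_r}\lambda^2/x_k^2 .$$

For $M^2\ge\kappa$, we have $\delta_i\ge\kappa$ throughout $D_r$.

Suppose that $\overline e(x)>\lambda/2$. Choose $\varepsilon\in(0,1)$ with

$$\lambda+4x_g^2\varepsilon<2\,\overline e(x), \tag{10}$$

and then choose $M\ge\max\{1,\sqrt\kappa\}$ with $c/M<\kappa\varepsilon/2$. Let $\tilde P$ draw the first $\lfloor(1-\varepsilon)T\rfloor$ replications from $y$ and the rest from $x'$. Let $N_i^{(1)}$ count the replications of design $i$ in the first part.

Under $P_y$, designs outside $D_r$ receive $o_P(T)$ replications. Therefore $\sum_i\delta_i(N_i-N_i^{(1)})\ge\kappa\varepsilon T-o_P(T)$. By Lemma 7,

$$\sum_i\delta_iN_i^{(1)}\le(\lambda-\kappa\varepsilon/2)T \tag{11}$$

with $P_y$-probability tending to one. This event depends only on the first part of the run, so its $\tilde P$-probability also tends to one.

The left side of (11) is the quantity $V$ of Lemma 6 relative to $x'$. Relative to $x$, the first part contributes no more, because $|M-x_g|\le M+x_g$. Each later replication contributes at most $4x_g^2$. So on (11), for large $T$, the quantity $V$ relative to $x$ is at most $(\lambda+4x_g^2\varepsilon)T$.

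Take a sequence of budgets that realizes $\overline e(x)$. By Lemma 6 and (10), the $\tilde P$-probability of an answer other than $a(x)$ tends to zero along it. But $a(x)$ is wrong at $x'$. Lemma 6 and (11) now give

$$\underline e(x')\le\lambda/2-\kappa\varepsilon/4<\Gamma(x').$$

The last assertion of the theorem follows from (b) and (c). ∎

### C. Proof of Lemma 2

We have $\lambda_r\le x_i^2$ for all $i\in D_r$, because $g$ maximizes $|x_i|$ there. For $\ell>r$ we have $C_\ell\subseteq G_\ell$, so $\lambda_\ell<x_i^2$ on $C_\ell$. Hence

$$2\Gamma\le\min_{1\le i\le K}x_i^2. \tag{12}$$

For $G_\ell\ne\varnothing$, let $H_\ell=\sum_{G_\ell}x_i^{-2}$ and $d_\ell=\min_{G_\ell}x_i^2$. Equation (4) gives $\lambda_\ell H_\ell\le j_\ell\le\lambda_\ell H_\ell/(1-\lambda_\ell/d_\ell)$, that is,

$$\frac{H_\ell}{j_\ell}\le\frac1{\lambda_\ell}\le\frac{H_\ell}{j_\ell}+\frac1{d_\ell}. \tag{13}$$

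If $G_r=\varnothing$, then $1/\lambda_r=x_g^{-2}=H$. Together with (12) and (13), this proves the first claim and the bound $1/\lambda_r\le2H$.

It remains to show $\lambda_r\le1/H$ when $G_r\ne\varnothing$. At $\lambda=1/H$, the left side of (4) equals

$$\sum_{i\in G_r}\frac{w_i}{1-w_i}\ge\sum_{i\in G_r}\frac{w_i}{1-w_g}=1,$$

because $w_i\ge w_g$. That side increases with $\lambda$, so the claim follows. ∎

### D. Proof of Theorem 3

Take $y$ as in the proof of Theorem 1(a). The designs in $F_\ell$ are infeasible under $y$, and $D_\ell\subseteq R(y)$. So (3) at $y$ implies (9).

A set valid for $y$ contains at most $m-1$ designs from $D_{\ell-1}$. A set valid for $x$ consists of $m$ designs from $D_r\subseteq D_{\ell-1}$. Thus no set is valid for both. If $y$ has distinct means, apply Lemmas 6 and 7 to the event that the returned set is valid for $y$.

If $y$ has tied means, first perturb it by at most $\eta$ to make them distinct without changing any sign. In the proof of Lemma 7, the coefficients $[(y_i-x_i)^2-\lambda]/y_i^2$ are continuous in $y$, and they remain negative outside $F$ for small $\eta$. The bound of that lemma therefore changes by $\eta' T$, where $\eta'\to0$ as $\eta\to0$. Let $\eta\to0$ and then $M\to\infty$. ∎

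### E. Proof of Theorem 4

Given the past, $Z_t=\sqrt t\,(Y_t-x_{I_t})$ is standard normal. So the $Z_t$ are independent standard normal variables.

*Step 1: Tracking.* Almost surely, $Y_t-x_{I_t}\to0$. Let $U$ be the set of designs simulated infinitely often. For $i\in U$, the weighted averages $S_i/N_i$ and $Q_i/N_i$ converge to $x_i$ and $x_i^2$. So the label of $i$ is eventually correct, and $Q_i\to\infty$.

Eventually $I_{t+1}\in U$, so $b_t\to\infty$. The indices of designs outside $U$ are bounded, so eventually $\hat R_t\subseteq U$. By (1), it follows that $\hat a_t=a(x)$ and $\hat R_t=R(x)=U$ for all large $t$. Since $b_t\to\infty$, also $\tau\to\infty$, and the output is eventually correct.

In these late rounds, a design is simulated only when its index is the smallest in $R(x)$. Up to round $\nu$, one batch adds $O(\nu)$ to an index. So the indices of the relevant designs differ by $O(\nu)=o(T)$. Since $Q_i/N_i\to x_i^2$, we get $N_i/T\to w_i(x)$ almost surely.

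*Step 2: A bound for each design.* Fix a run of $\nu$ rounds with a wrong output, and fix $0<\lambda<2\Gamma(x)$. By (12), every $\varphi_i$ is defined and positive. By (4),

$$\sum_{i\in G_\ell}\varphi_i\le j_\ell\qquad(r\le\ell\le n). \tag{14}$$

Call a batch *bad* if the label of its design is wrong immediately after it. Let $\beta_i$ be the value of $Q_i$ just after the last bad batch of design $i$, or zero if there is none. Let $u_i$ be the value of $Q_i$ just before the last batch of design $i$.

We form two groups from the batches of design $i$. The first contains all its batches up to and including the last bad one. At the end of this group $x_iS_i\le0$, so its sum satisfies

$$\sum(Z_t^2-\lambda t)=Q_i-2x_iS_i+(x_i^2-\lambda)N_i\ge\beta_i .$$

The second group contains its later batches, except for its last batch. By (7), the sum over this group satisfies

$$\sum(Z_t^2-\lambda t)\ge-\varphi_i\sum tY_t^2=-\varphi_i(u_i-\beta_i)^+ .$$

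For each design at most one batch, of size at most $\nu$, belongs to neither group. Hence

$$\sum_{t=1}^\nu Z_t^2\ge\lambda\Big(\frac{\nu(\nu+1)}2-K\nu\Big)+\sum_i\big[\beta_i-\varphi_i(u_i-\beta_i)^+\big]. \tag{15}$$

*Step 3: The last sum is nonnegative.* For $s>0$, put $A(s)=\{i:\beta_i>s\}$ and $B(s)=\{i:u_i>s\}$. The last sum in (15) equals

$$\int_0^\infty\Big(|A(s)|-\sum_{i\in B(s)\setminus A(s)}\varphi_i\Big)\,ds .$$

We show that the integrand is nonnegative. Since indices never decrease, the following holds:

(∗) If $b_t>s$, then every design in $\hat R_t$ whose label is wrong after round $t$ belongs to $A(s)$.

There is nothing to prove if $B(s)$ is empty. Otherwise, let $k$ be a design of highest complexity in $B(s)$, say $k\in C_\ell$, so that $B(s)\subseteq D_\ell$. Since $u_k>0$, the last batch of $k$ was run in some round $t+1>K$. Thus $k\in\hat R_t$ and $b_t=u_k>s$.

*Case 1: $\ell>r$.* Since $k\in\hat R_t$, we have $D_{\ell-1}\subseteq\hat R_t$, and at most $m-1$ designs in $D_{\ell-1}$ were labelled feasible after round $t$. By (∗), $A(s)$ contains at least $j_\ell$ feasible designs from $D_{\ell-1}$. Among all choices of $j_\ell$ such designs, $F_\ell$ has the smallest sum of $\varphi_i$. By (14),

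$$\sum_{i\in B(s)\setminus A(s)}\varphi_i\le\sum_{i\in G_\ell}\varphi_i\le j_\ell\le|A(s)| .$$

*Case 2: $\ell\le r$.* The output is wrong, so by (1) some design in $\hat R_\tau\cap D_r$ has a wrong label after round $\tau$. Since $b_\tau\ge b_t>s$, this design belongs to $A(s)$ by (∗). As $g$ minimizes $\varphi_i$ over $D_r$,

$$\sum_{i\in B(s)\setminus A(s)}\varphi_i\le\sum_{i\in G_r}\varphi_i\le1\le|A(s)| .$$

*Step 4: Conclusion.* Drop the last sum in (15) and let $\lambda\uparrow2\Gamma(x)$. Since $\sum_{t\le\nu}Z_t^2$ has the $\chi^2_\nu$ distribution, (6) follows.

For $z\ge\nu$, the Chernoff bound gives $P(\chi_\nu^2\ge z)\le(ez/\nu)^{\nu/2}e^{-z/2}$. With $\nu=\sqrt{2T}+O(1)$, we obtain

$$\mathrm{PFS}_T(x)\le\exp\{-\Gamma(x)T+O(\sqrt T\log T)\}.$$

So $\underline e\ge\Gamma$ on all instances. The last assertion of Theorem 1 gives equality. ∎

### F. Proof of Theorem 5

*Lower bound.* For $\alpha=1$, use OCBA-BM. For $\alpha<1$, run OCBA-BM with budget $\lfloor\alpha T\rfloor$ to meet the allocation requirement. Divide the remaining budget equally among the $L$ blocks $D_{\ell_0},C_{\ell_0+1},\dots,C_n$. On each block run a separate copy of OCBA-BM that treats the block as a single complexity set, and so labels all its designs. Return the answer given by these labels.

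The set $R(x)$ is a union of blocks, and by (1) a wrong answer requires an error in one of them. By Theorem 4 and Lemma 2, each of these blocks has exponent at least $1/(4H(x))$ per replication it receives. Thus

$$\underline e(x)\ge\frac{1-\alpha}{4LH(x)}=\frac{1-\alpha}{2L}\,\Gamma_{\rm nom}(x).$$

*Upper bound.* Fix $\varepsilon\in(0,1)$. Choose $k_\ell\in C_\ell$ for $\ell_0\le\ell\le n$, and set $y_{k_\ell}=\varepsilon^{2\ell+2}$. Set $y_i=-1$ for $m-1$ other designs in $D_{\ell_0}$, and $y_i=1$ for the rest. All designs are relevant under $y$, and $w_{k_n}(y)\to1$ as $\varepsilon\to0$. Put

$$\theta=\frac{1-\alpha w_{k_n}(y)+\varepsilon}{L-1}.$$

With $P_y$-probability tending to one, the procedure returns $a(y)$ and $N_{k_\ell}\le\theta T$ for some $\ell_0\le\ell<n$. Hence for one fixed such $\ell$, this event has probability at least $1/L$ along a sequence of budgets.

Let $x$ agree with $y$ except that $x_{k_\ell}=-\varepsilon^{2\ell+1}$. Then $r(x)=\ell$, $a(x)\ne a(y)$, and $H(x)=\varepsilon^{-4\ell-2}(1+O(\varepsilon^2))$. Lemma 6 gives $\underline e(x)\le\theta\varepsilon^{4\ell+2}(1+\varepsilon)^2/2$. Therefore $\underline e(x)/\Gamma_{\rm nom}(x)\le\theta(1+O(\varepsilon))$. Letting $\varepsilon\to0$ completes the proof. ∎
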